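# The Cost of Fixing the Initial State in Outer Bounds for the Finite-State Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Finite-State Multiple Access Channel (FS-MAC) without feedback is studied. With one sender and $\sigma$ states, Gallager's bound says that capacity exceeds the best $n$-letter information rate from a fixed initial state by at most $(\log\sigma)/n$. We show that this fails with two senders, and we find the term that replaces it. Let the input and output alphabets have $q$ letters, and let $(\log\sigma)^{m-1}\ll n\ll(\log\sigma)^m$, with the integers $q$ and $m$ fixed. Over all channels with at most $\sigma$ states, the largest amount by which the sum capacity can exceed the best of the first $n$ fixed-state rates tends to $(\log q)/m$. Indecomposable channels attain this limit. If the alphabets may grow with $n$, two states suffice to make Gallager's expression too small by a factor arbitrarily close to 2, and no larger factor is possible. For each fixed FS-MAC, the fixed-state regions nevertheless converge.

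## I. Introduction

The capacity of a channel with memory is usually known only as a limit, so it matters what finitely many terms say about it. We first recall the main results of this kind. For a point-to-point channel with $\sigma$ states, Gallager [1, Sec. 4.6] proved that

$$C\le C_n+\frac{\log\sigma}{n}\qquad\text{for every }n, \tag{1}$$

where $C_n$ is the $n$-letter mutual information per letter, maximized over the input distribution and over a fixed initial state.

Ahlswede [2] found the capacity region of the memoryless MAC. In [3], [4], Permuter, Weissman and Chen extended Gallager's theory to the FS-MAC, and in [5] they refined the bounds using Markov set-chains. The outer bounds $\overline{\mathcal R}_n$ of [3, Theorem 4] hold for every $n$, but they differ from (1) in one respect. The initial state is drawn from a distribution $P(s_0|x_1^n,x_2^n)$, as if chosen by someone who had read both codewords. With one sender, (1) shows that this dependence can be dispensed with.

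In [6], Noorzad, Effros, Langberg and Ho showed that a few bits from a facilitator who knows both messages can greatly increase the sum capacity of a memoryless MAC with large alphabets. For fixed memoryless MACs, Kosut, Effros and Langberg [7] obtained gains of order $\sqrt{(\log K)/n}$ from a facilitator with $K$ signals. In both works the facilitator is an additional node that talks to the encoders.

Here we ask whether the dependence of the initial state on the codewords is needed in [3], and what it costs to remove it. We have not found this question in the literature. Let $C$ now be the sum capacity, and compute $C_n$ with independent inputs and a fixed initial state. For $q$-ary alphabets and at most $\sigma$ states, we prove that

$$\sup_{\text{channels}}\Big(C-\max_{k\le n}C_k\Big)\longrightarrow\frac{\log q}{m}\qquad\text{when }(\log\sigma)^{m-1}\ll n\ll(\log\sigma)^m .$$

With one sender the correction vanishes once $n\gg\log\sigma$. With two binary senders it falls at that point only to half a bit. It falls to a third of a bit after $(\log\sigma)^2$ letters, to a quarter after $(\log\sigma)^3$, and so on.

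Our outer bound removes dependence by conditioning on input symbols, in the spirit of the wringing technique of Dueck [8] and Ahlswede [9]. It selects a block length by a pigeonhole argument like Tao's entropy decrement [10]. The matching channels make the state act as a facilitator. They use the two-source extractors of Chor and Goldreich [11], and our two-state example adapts the random erasure pattern of [6].

Section II gives the model, and Section III the definitions and three lemmas. Section IV proves the main result. Section V treats two-state channels, and Section VI gives two applications.

## II. Channel Model

The alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$ are finite, and there are at most $\sigma\ge2$ states. There is no feedback, and

$$P(y_i,s_i\mid x_1^N,x_2^N,y^{i-1},s_0,\dots,s_{i-1})=P(y_i,s_i\mid x_{1i},x_{2i},s_{i-1}). \tag{2}$$

The channel is *indecomposable* if the effect of $s_0$ on the distribution of $S_N$ tends to zero as $N\to\infty$, uniformly over input sequences. Logarithms are to base 2, and $x^+=\max(x,0)$.

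The two messages are independent and uniform. A rate pair is *achievable* if, for some initial state known to all terminals, there are codes at these rates with vanishing average error probability. The capacity region $\mathcal C$ is the closure of the set of achievable pairs, and $C$ is its largest sum rate. All rates that we claim to achieve are in fact achieved from an arbitrary unknown initial state, so the results also hold under that stricter convention.

## III. Preliminaries

### A. The fixed-state regions

Consider a law of $(W,S_0,X_1^k,X_2^k)$, where $W$ is a finite auxiliary variable, and generate $Y^k$ from $(S_0,X_1^k,X_2^k)$ by the channel. The *triple* $\mathbf I=(I_1,I_2,I_3)$ of this law is given by

$$\begin{aligned}
kI_1&=I(X_1^k;Y^k|X_2^k,S_0,W),\\
kI_2&=I(X_2^k;Y^k|X_1^k,S_0,W),\\
kI_3&=I(X_1^k,X_2^k;Y^k|S_0,W).
\end{aligned}$$

Let $\Pi(\mathbf I)$ be the set of nonnegative pairs with $R_1\le I_1$, $R_2\le I_2$ and $R_1+R_2\le I_3$.

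Call the law *separated* if $X_1^k$ and $X_2^k$ are independent given $(W,S_0)$. The *fixed-state region* $\mathcal G_k$ is the union of $\Pi(\mathbf I)$ over separated laws. Their triples form the convex hull of the compact set of triples with independent inputs and constant $(W,S_0)$. Hence $\mathcal G_k$ is compact and convex. These triples satisfy $\max(I_1,I_2)\le I_3\le I_1+I_2$, so the largest sum rate in $\mathcal G_k$ is

$$C_k=\frac1k\max_{s_0}\ \max_{Q(x_1^k)Q(x_2^k)}I(X_1^k,X_2^k;Y^k|s_0).$$

Suppose a separated law has $\mathbf I\ge\mathbf J-(\alpha,\beta,\alpha)$ coordinatewise, where $\alpha,\beta\ge0$. Since $0\le I_1,I_2\le I_3$, it follows that

$$(R_1,R_2)\in\Pi(\mathbf J)\ \Longrightarrow\ \big((R_1-\alpha)^+,(R_2-\beta)^+\big)\in\mathcal G_k. \tag{3}$$

We use the following case of the *inner bound* of [3, Theorem 1], proved in [4]. Fix independent inputs of length $L$, and let $\mathbf I(s_0)$ be their triple for the initial state $s_0$. Put $J_j=\min_{s_0}I_j(s_0)-(\log\sigma)/L$. Then $\Pi(\mathbf J)$ lies in the capacity region, even when the initial state is unknown.

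**Lemma 1** (*Continuity.*) If two laws of $(W,S_0,X_1^k,X_2^k)$ are at total variation distance $\theta$, their triples differ by at most $\theta\log|\mathcal Y|+1/k$ in each coordinate.

*Proof.* Write the laws as $P=(1-\theta)P_0+\theta P_1$ and $P'=(1-\theta)P_0+\theta P_2$. Adding the binary mixture index to $W$ lowers $kI_j$ by a conditional mutual information between that index and $Y^k$, which lies in $[0,1]$. Since $0\le I_j\le\log|\mathcal Y|$, both $I_j(P)$ and $I_j(P')$ lie between $(1-\theta)I_j(P_0)$ and $(1-\theta)I_j(P_0)+\theta\log|\mathcal Y|+1/k$. ∎

### B. Independent inputs that must pass a test

Two senders with $\Lambda$ bits each can supply $2\Lambda$ bits. The next two lemmas give conditions under which a single test halves this amount.

**Lemma 2** Let $U,V$ be independent, each with at most $2^\Lambda$ values, where $\Lambda\ge4$. Let $E$ be an event, and put $Z=(U,V)$ on $E$ and $Z=\bot$ otherwise. With $\Lambda'=\Lambda+2\log\Lambda$, define

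$$E_1(t)=\{p_U(U)<2^{-t}\},\qquad E_2(t)=\{p_V(V)<2^{-(\Lambda'-t)}\}.$$

Suppose that for some $\kappa\ge0$ and all $t\in[\kappa,\Lambda'-\kappa]$,

$$\Pr\big(E\cap E_1(t)\cap E_2(t)\big)\le\tfrac12\Pr(E_1(t))\Pr(E_2(t))+\tfrac1{2\Lambda}. \tag{4}$$

Then $H(Z)\le\Lambda+2\log\Lambda+2\kappa+4$.

*Proof.* Put $\imath_1=-\log p_U(U)$ and $\imath_2=-\log p_V(V)$. Entropy is at most cross-entropy, so

$$H(Z)\le1+\Pr(E)H(U,V\mid E\text{ occurs})\le1+\mathbb E[1_E(\imath_1+\imath_2)].$$

We have $\Pr(\imath_l>t)\le2^{\Lambda-t}$, and hence $\mathbb E(\imath_l-\Lambda')^+\le1/(\Lambda^2\ln2)<1/2$. Therefore

$$H(Z)\le2+\int_0^{\Lambda'}\mathbb E\big[1_E\,(1_{E_1(t)}+1_{E_2(t)})\big]\,dt .$$

Let $a$ and $b$ be the probabilities of the independent events $E_1(t)$ and $E_2(t)$. Where (4) holds, the integrand is at most

$$a(1-b)+b(1-a)+ab+1/\Lambda\le1+1/\Lambda.$$

Elsewhere it is at most 2. Since $\Lambda'\le2\Lambda$, the integral is at most $\Lambda'+2+2\kappa$. ∎

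**Lemma 3** (*Inner product test.*) Let $U,V\in\mathbb Z_q^d$ be independent, with $\Lambda=d\log q\ge4$, and fix $c\in\mathbb Z_q$. Put $Z=(U,V)$ if $\langle U,V\rangle=c$ and $Z=\bot$ otherwise. Then $H(Z)\le\Lambda+2\log\Lambda+4$.

*Proof.* With $\omega=e^{2\pi i/q}$,

$$1\{\langle u,v\rangle=c\}\le\tfrac12\big(1+\operatorname{Re}\omega^{\langle u,v\rangle-c}\big).$$

The Fourier matrix $(\omega^{\langle u,v\rangle})$ has operator norm $2^{\Lambda/2}$. The restrictions of $p_U$ to $E_1(t)$ and of $p_V$ to $E_2(t)$ have Euclidean norms at most $2^{-t/2}$ and $2^{-(\Lambda'-t)/2}$. The product of these three numbers is $1/\Lambda$, so (4) holds with $\kappa=0$. ∎

## IV. FS-MAC with Fixed Alphabets

### A. Outer bound

Define

$$\delta(k,r)=\frac{3\log\sigma+1}{k}+\log|\mathcal Y|\sqrt{\frac{\ln\sigma}{2r}}.$$

**Theorem 1** (*Outer bound.*) Consider any FS-MAC without feedback. Let $m,r\ge2$ be integers, and put $\delta=\delta(r,r)$. For every $(R_1,R_2)\in\mathcal C$ there is a $k\in\{r,r^2,\dots,r^{m-1}\}$ such that

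$$\Big(\big(R_1-\tfrac1m\log|\mathcal X_1|-\delta\big)^+,\ (R_2-\delta)^+\Big)\in\mathcal G_k. \tag{5}$$

In particular,

$$C\le\max_{1\le j<m}C_{r^j}+\frac{\log|\mathcal X_1|}{m}+2\delta. \tag{6}$$

When a long code is cut into blocks, conditioning on the state at the start of a block can make the two inputs dependent. We restore near-independence by also conditioning on the recent inputs of sender 1. The following lemma bounds the cost by a drop in that sender's block entropy.

**Lemma 4** (*Decoupling.*) Let $\mathbf J$ be a limit, along a sequence $N\to\infty$, of triples of laws $Q(x_1^N)Q(x_2^N)P(s_0|x_1^N,x_2^N)$ with constant $W$. Then there is a convergent sequence $h(1),h(2),\dots$ in $[J_1,\log|\mathcal X_1|]$ with the following property. For all $k,r\ge1$, the number $d=h(k)-h(rk)$ is nonnegative, and some separated law of length $k$ has

$$\mathbf I\ge\mathbf J-(d,0,d)-\delta(k,r)\,(1,1,1).$$

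*Proof.* Cut $X_1^N$ into consecutive blocks of length $k$, ignoring the remainder. Let $Nh_N(k)$ be the sum of their entropies. Pass to a subsequence along which $h_N(k)$ has a limit $h(k)$ for every $k$.

Since $Nh_N(k)\ge H(X_1^N)-k\log|\mathcal X_1|$, we have $J_1\le h(k)\le\log|\mathcal X_1|$. Sub-additivity of entropy gives $h(rk)\le h(k)$. A block of length $k'$ consists of whole blocks of length $k$ and at most $2k$ other symbols, so

$$h(k')\le h(k)+(2k/k')\log|\mathcal X_1|.$$

Thus $h(k')$ converges to $\inf_kh(k)$.

Now fix $k$ and $r$, and arrange the blocks in consecutive groups of $r$. Discarding an incomplete last group changes normalized quantities by $O(1/N)$. Let $A_i,B_i,\mathbf Y_i$ be the two inputs and the output in block $i$, and let $\Sigma_i$ be the state at its start. Let $A_{<i}$ consist of the earlier blocks of sender 1 *in the same group*. Let $\Sigma^*$ be the state at the start of that group, and put $W_i=(A_{<i},\Sigma^*)$.

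*Step 1: cutting.* Append the states at the ends of the blocks to the output. The chain rule and (2) give

$$\begin{aligned}
I(X_1^N;Y^N|X_2^N,S_0)&\le\sum_iI(X_1^N;\mathbf Y_i,\Sigma_{i+1}\mid X_2^N,\mathbf Y_1,\dots,\mathbf Y_{i-1},\Sigma_1,\dots,\Sigma_i)+O(1)\\
&\le\sum_i\big[I(A_i;\mathbf Y_i|B_i,\Sigma_i)+\log\sigma\big]+O(1).
\end{aligned} \tag{7}$$

The same argument applies to the other two coordinates. Choose $i$ uniformly and independently, and take $W=i$. The law of $(W,\Sigma_i,A_i,B_i)$ then has a triple that is at least $\mathbf J$ minus $(\log\sigma)/k+o(1)$ in each coordinate.

*Step 2: conditioning.* Enlarge $W$ to $(i,W_i)$. For each fixed $i$, the output $\mathbf Y_i$ is independent of $W_i$ given $(A_i,B_i,\Sigma_i)$. The three unnormalized informations therefore decrease by

$$I(W_i;\mathbf Y_i|B_i,\Sigma_i),\qquad I(W_i;\mathbf Y_i|A_i,\Sigma_i),\qquad I(W_i;\mathbf Y_i|\Sigma_i).$$

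By data processing and the independence of $X_1^N$ and $X_2^N$, the first and third are at most

$$I(W_i,\Sigma_i;A_i,B_i)\le I(A_{<i};A_i)+2\log\sigma,$$

and the second is at most $I(W_i,\Sigma_i;B_i|A_i)\le2\log\sigma$. The sum of $I(A_{<i};A_i)$ over a group is the sum of its block entropies minus its joint entropy. Hence the average of $I(A_{<i};A_i)/k$ over all $i$ tends to $d$.

*Step 3: separating.* For each fixed $i$,

$$I(A_i;B_i|W_i,\Sigma_i)\le I(A_i;X_2^N,\Sigma^*,\Sigma_i\mid A_{<i})=I(A_i;\Sigma^*\mid A_{<i},X_2^N).$$

The equality uses the independence of the senders and the fact that, by (2), $\Sigma_i$ is independent of $A_i$ given $(\Sigma^*,A_{<i},X_2^N)$. By the chain rule, the right side sums to at most $\log\sigma$ over a group.

Under the law of Step 2, the mutual information between the inputs given $W$ and the state is thus at most $(\log\sigma)/r$. Replace their conditional law by the product of its marginals. The new law is separated, and by Pinsker's inequality it is within total variation $\sqrt{(\ln\sigma)/(2r)}$ of the old one.

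Apply Lemma 1 and add the losses of the three steps. Finally let $N\to\infty$, using compactness of the set of separated triples. ∎

*Proof of Theorem 1.* The regions $\mathcal G_k$ are closed, so it suffices to treat an achievable pair. By Fano's inequality it lies in $\Pi(\mathbf J)$ for some $\mathbf J$ as in Lemma 4.

If $R_1\le\frac1m\log|\mathcal X_1|$, the first coordinate in (5) is zero. Lemma 4 and (3) then give (5) with $k=r$. Otherwise,

$$\sum_{j=1}^{m-1}\big[h(r^j)-h(r^{j+1})\big]\le\log|\mathcal X_1|-R_1<\frac{m-1}{m}\log|\mathcal X_1|.$$

Some term is therefore at most $\frac1m\log|\mathcal X_1|$. Apply Lemma 4 and (3) with the corresponding $k=r^j$, noting that $\delta(r^j,r)\le\delta$. ∎

### B. Channels that meet the bound

**Theorem 2** (*Construction.*) Fix integers $q,m\ge2$ and $\varepsilon>0$. There is an integer $K$ with the following property. For all positive integers $n,\rho$ and $T_1,\dots,T_{m-1}\in\{1,\dots,n\}$, there is an indecomposable FS-MAC with all three alphabets $\mathbb Z_q$ and at most $Kq^{m\rho}n^m$ states such that:

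1. $C\ge\frac2m\log q-\varepsilon$;
2. $C_k\le\frac1m\log q+\varepsilon$ for every $k\le n$ in $[1,\rho]\cup\bigcup_j[KT_j,\rho T_j]$.

The channel stays open only while inner products of the senders' data match values stored in its state. Neither sender can compute these values. They can, however, send their data once in advance and let the channel compute them. A block shorter than this advance cannot use the mechanism. Each test covers one range of block lengths and consumes one extra copy of the data, so $m-1$ tests leave a fraction $1/m$ of each input for new data.

*Proof.* Take a large integer $\ell\ge4$, depending only on $q,m,\varepsilon$, and put $w=m\ell+1$. We first build a deterministic channel.

*The state.* A clock divides time into frames of $w$ steps. A sender's frame is read as a marker symbol, a data field, and $m-1$ preview fields, each field having length $\ell$. Write these fields as $u,u^{(1)},\dots,u^{(m-1)}$ for sender 1 and $v,v^{(1)},\dots,v^{(m-1)}$ for sender 2. The state consists of:

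- the position in the frame and the last $w$ input pairs;
- a timer in $\{0,\dots,n\}$;
- an output queue of $\rho+w$ symbols;
- for each $j=1,\dots,m-1$, a *checker*, made of two accumulators $\alpha_j,\beta_j\in\mathbb Z_q$, a first-in first-out list of $\rho$ elements of $\mathbb Z_q$, and a counter that groups frames into *epochs* of $T_j$ frames.

There are at most $Kq^{m\rho}n^m$ states, where $K=2wq^{3w+2m}$. Note that $K\ge\ell w$.

*The transitions.* At each step the channel emits the head of the output queue, shifts the queue and appends 0. It records the inputs and decreases the timer by one if it is positive.

If the last $w$ inputs of sender 1 are all zero, a *reset* occurs. All accumulators and lists are filled with zeros, the timer is set to $n$, and the next step begins a frame and an epoch of every checker. Otherwise the clock advances, and if a frame has just ended the channel does the following, in order.

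(a) Each checker $j$ adds $\langle u,v\rangle$ to $\alpha_j$ and $\langle u^{(j)},v^{(j)}\rangle$ to $\beta_j$.

(b) Each checker whose epoch has ended removes the oldest entry of its list and compares it with $\alpha_j$. If they differ, the test *fails* and the timer is set to $n$. The checker then appends $\beta_j$ to its list and clears both accumulators.

(c) If the timer is zero, $(u,v)$ is written into the last $2\ell$ cells of the output queue.

Writes are at least $w>2\ell$ steps apart, so they do not overwrite each other.

*Long blocks.* Sender 1 begins with $w$ zeros, which force a reset from any state. The senders then transmit $M$ frames, numbered $t=0,\dots,M-1$. Every marker is 1, so no reset occurs during these frames.

Put $t_0=n+\rho\max_jT_j$. The data fields $u_t,v_t$ are independent and uniform for $t_0\le t<M$, and are defined to be zero for all other $t$. The previews are

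$$u_t^{(j)}=u_{t+\rho T_j},\qquad v_t^{(j)}=v_{t+\rho T_j}.$$

The first $\rho$ tests of each checker compare zero with zero. Every later test compares an inner product with its own value, computed $\rho$ epochs earlier. No test fails, and the timer is zero from frame $t_0$ on. After $\rho+w$ further steps with zero inputs, all the random data have appeared at the output at known times.

The total length is $L=wM+\rho+2w$. For every initial state, the triple of these inputs is $(R,R,2R)$, where

$$R=\frac{\ell(M-t_0)\log q}{L}\longrightarrow\frac{\ell\log q}{m\ell+1}\qquad(M\to\infty). \tag{8}$$

*Short blocks.* Fix any initial state $s_0$ and any independent inputs of length $k\le n$. If $k\le\rho$, the output is determined by the initial queue, and the mutual information is zero.

Suppose instead that $KT_j\le k\le\rho T_j$, and put $\Lambda=\ell T_j\log q$. Cut the $k$ steps into segments at the ends of the epochs of checker $j$, as scheduled by $s_0$ and ignoring resets. Use the same schedule to identify data positions. There are at most $\rho$ epoch ends among these steps. Until a reset occurs, every test of checker $j$ therefore uses an entry that was already in its list in $s_0$.

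For each complete epoch $e$ after the first segment, let $c_e$ be the entry scheduled for it. Let $U_e,V_e\in\mathbb Z_q^{\ell T_j}$ be the inputs at its data positions. Put $Z_e=(U_e,V_e)$ if $\langle U_e,V_e\rangle=c_e$, and $Z_e=\bot$ otherwise. The vectors $U_e,V_e$ are independent and $c_e$ is a constant, so Lemma 3 applies.

Let $\tau$ be the first step with a reset or a failed test of any checker, and let $\tau=k$ if there is none. Such an event keeps the timer positive through step $k$, because $k\le n$. Hence $Y^k$ is determined by $\tau$ and the data symbols sent before $\tau$.

Every segment other than the first that ends before $\tau$ has passed its test, so its data can be read from $Z_e$. It follows that $Y^k$ is a function of $\tau$, all the $Z_e$, the data in the first segment, and the data in the segment containing $\tau$. Therefore

$$H(Y^k)\le\log k+4\Lambda+\frac{k}{wT_j}\,(\Lambda+2\log\Lambda+4).$$

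Since $k\ge\ell wT_j$, this gives

$$C_k\le\frac{\log q}{m}+\frac{\log k}{k}+\frac{4\log q}{w}+\frac{2\log(\ell T_j\log q)+4}{wT_j}. \tag{9}$$

The last three terms tend to zero as $\ell\to\infty$, uniformly in $T_j$ and $k\ge\ell wT_j$.

*Choice of parameters.* Choose $\ell$ so that those three terms total less than $\varepsilon/2$ and the limit in (8) exceeds $(\log q)/m-\varepsilon/4$. Then choose $M$ so that $R-(\log\sigma)/L>(\log q)/m-\varepsilon/3$, where $\sigma$ is the number of states.

Finally, after each step replace the state by one fixed state with probability $\eta>0$, independently of everything else. The effect of the initial state after $N$ steps is at most $(1-\eta)^N$, so the channel is indecomposable. As $\eta\to0$, the mutual informations of lengths at most $\max(n,L)$ converge to their previous values, uniformly over input distributions and initial states. For small $\eta$, the inner bound at length $L$ gives claim 1, and the estimates for short blocks give claim 2. ∎

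### C. The exact correction

Let

$$\Gamma_q(n,\sigma)=\sup\Big(C-\max_{k\le n}C_k\Big),$$

where the supremum is over FS-MACs without feedback that have at most $\sigma$ states and $|\mathcal X_1|=|\mathcal X_2|=|\mathcal Y|=q$. The two preceding theorems give our main result.

**Theorem 3** (*Exact correction.*) Fix integers $q\ge2$ and $m\ge1$. Along any sequence of pairs $(n,\sigma)$ with

$$\frac{n}{(\log\sigma)^{m-1}}\to\infty\qquad\text{and}\qquad\frac{n}{(\log\sigma)^m}\to0,$$

we have $\Gamma_q(n,\sigma)\to(\log q)/m$. The same holds if the supremum is restricted to indecomposable channels.

*Proof.* For $m=1$, use $C\le\log q$ and the channel that outputs the input of sender 1 with delay $n$. It is indecomposable and has $q^n$ states, which is eventually at most $\sigma$. It satisfies $C=\log q$ and $C_k=0$ for $k\le n$.

Let $m\ge2$. In (6), take $r=\lfloor n^{1/(m-1)}\rfloor$. Then $r/\log\sigma\to\infty$, so $\delta(r,r)\to0$ and $\limsup\Gamma_q\le(\log q)/m$.

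For the other direction, fix $\varepsilon$ and apply Theorem 2 with

$$\rho=\Big\lfloor\frac{\log\sigma}{2m\log q}\Big\rfloor,\qquad T_j=\lfloor\rho/K\rfloor^j.$$

The assumptions force $\sigma\to\infty$. Eventually $1\le T_j\le n$, and the number of states is at most $Kn^m\sqrt\sigma\le\sigma$.

We have $KT_1\le\rho$ and $KT_{j+1}\le\rho T_j$, so the intervals in Theorem 2 cover $[1,\rho T_{m-1}]$. The right endpoint is of order $(\log\sigma)^m$ and eventually exceeds $n$. Hence $\liminf\Gamma_q\ge(\log q)/m-2\varepsilon$. ∎

## V. FS-MAC with Two States

The channels above have small alphabets and many states. If large alphabets are allowed, two states produce the largest possible multiplicative failure of (1).

**Theorem 4** (*Factor of two.*) Every FS-MAC without feedback satisfies

$$C\le2\Big(C_n+\frac{\log\sigma}{n}\Big)\qquad\text{for all }n.$$

Conversely, for every $n$ and $\varepsilon>0$ there is an indecomposable two-state FS-MAC, with alphabets depending on $n$ and $\varepsilon$, such that $C\ge(2-\varepsilon)(C_k+1)$ for all $k\le n$.

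*Proof.* Use (7) with blocks of length $n$. Once $B_i$ and $\Sigma_i$ are fixed, the inputs are trivially independent, so $I(A_i;\mathbf Y_i|B_i,\Sigma_i)\le nC_n$. Fano's inequality gives $R_1\le C_n+(\log\sigma)/n$, and likewise for $R_2$.

For the second claim, let $\Lambda$ be a large integer, and put $T=\Lambda^2$ and $D=4\Lambda^5$. A *word* $\mathbf u=(u_1,\dots,u_T)$ has $T$ entries of $\Lambda$ bits each. There is a function $g(\mathbf u,\mathbf v)\in\{\pm1\}$ such that

$$\Big|\sum_{\mathbf u\in\mathcal U,\,\mathbf v\in\mathcal V}g(\mathbf u,\mathbf v)\Big|\le\frac{D^2}{\Lambda}\qquad\text{whenever }|\mathcal U|,|\mathcal V|\le D.$$

Indeed, by Hoeffding's inequality and a union bound, a uniformly random $g$ fails with probability at most $2^{2\Lambda^3D}\cdot2e^{-D^2/(2\Lambda^2)}<1$.

A nonnegative vector with sum at most 1 and entries at most $1/D$ is a convex combination of vectors $1_{\mathcal U}/D$ with $|\mathcal U|\le D$. Any two such vectors $p,p'$ therefore satisfy

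$$\Big|\sum_{\mathbf u,\mathbf v}p(\mathbf u)p'(\mathbf v)g(\mathbf u,\mathbf v)\Big|\le\frac1\Lambda. \tag{10}$$

*The channel.* The state is $s\in\{\pm1\}$. The inputs are $(\mathbf u,i)$ and $(\mathbf v,j)$, with $i,j\in\{1,\dots,T\}$. The output is $(u_i,v_j)$ if $g(\mathbf u,\mathbf v)=s$, and is the erasure $\bot$ otherwise. The state is then refreshed to $g(\mathbf u,\mathbf v)$ with probability $1/\Lambda$, and is otherwise unchanged. A refresh erases the initial state, so the channel is indecomposable.

*Long blocks.* Choose independent uniform words, and send $(\mathbf u,i)$ and $(\mathbf v,i)$ at times $i=1,\dots,T$. No erasure follows the first refresh, so the expected number of erasures is at most $\Lambda$ from either initial state. The entropy of each word given the output is thus at most $\Lambda^2$. The triple is at least $(\Lambda-1,\Lambda-1,2\Lambda-2)$, and the inner bound gives $C\ge2\Lambda-3$.

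*Short blocks.* Fix $s_0$, independent input sequences, and a time $\nu\le n$. Apply Lemma 2 to the inputs at that time, with $U=u_i$, $V=v_j$, $E=\{g(\mathbf u,\mathbf v)=s_0\}$ and $\kappa=\log(TD)$.

If sender 1 uses a given word and $E_1(t)$ occurs, then $U$ takes one of at most $T$ values, each of probability below $2^{-t}$. For $t\ge\kappa$, this joint event has probability at most $1/D$. The same holds for sender 2 and $E_2(t)$ when $t\le\Lambda'-\kappa$. Since $1_E=(1+s_0g)/2$, (10) implies (4). Thus $H(Z)\le\Lambda+O(\log\Lambda)$.

The output $Y_\nu$ equals $Z$ unless a refresh has occurred, which has probability at most $n/\Lambda$. By Fano's inequality,

$$H(Y_\nu)\le H(Z)+1+\frac n\Lambda(2\Lambda+1).$$

Hence $C_k\le\Lambda+O(\log\Lambda+n)$ for all $k\le n$. Let $\Lambda\to\infty$. ∎

## VI. Applications

We draw two conclusions about the outer bound of [3]:

1. At a single block length, fixing the initial state can cost half of $\log q$, even with only $O(n^2)$ states.
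2. For a fixed channel, it costs nothing in the limiting sum rate.

### A. A single block length

**Theorem 5** Fix $q\ge2$. If $n/\log\sigma\to\infty$ and $\sigma/n^2\to\infty$, then the supremum of $C-C_n$, over FS-MACs without feedback with $q$-ary alphabets and at most $\sigma$ states, tends to $\frac12\log q$.

*Proof.* The upper bound is (6) with $m=2$ and $r=n$. For the lower bound, apply Theorem 2 with $m=2$, $\rho=2K$ and $T_1=\lfloor n/K\rfloor$. For $n\ge K$ we have $KT_1\le n\le\rho T_1$. The channel has at most $Kq^{4K}n^2$ states and satisfies $C-C_n\ge\frac12\log q-2\varepsilon$. ∎

For these channels with $q=2$, the right side of (1) exceeds $C_n$ by $O((\log n)/n)$, while the sum capacity exceeds $C_n$ by almost half a bit.

### B. Convergence of the fixed-state regions

As in [3], a sequence of regions converges if every limit of points taken along a subsequence is also a limit of points taken along the whole sequence. The region $\overline{\mathcal R}_n$ of [3] is the convex hull of the union, over independent inputs, of the sets $\Pi(\mathbf J)$ with

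$$J_j=\max_{P(s_0|x_1^n,x_2^n)}\Big(I_j+\frac{H(S_0)}{n}\Big),$$

where $W$ is constant. Its convergence is obtained there from sub-additivity. That argument is unavailable for $nC_n+\log\sigma$, since sub-additivity of this sequence would imply (1). Lemma 4 takes its place.

**Theorem 6** (*Convergence.*) For every FS-MAC without feedback, indecomposable or not, the regions $\mathcal G_n$ converge. Moreover, $C_n$ and the largest sum rate in $\overline{\mathcal R}_n$ have the same limit.

*Proof.* Let $\mathbf J$ be as in Lemma 4, and take $r=k$. Both $h(k)-h(k^2)$ and $\delta(k,k)$ tend to zero. Hence there are separated laws, one for each length $k$, with

$$\mathbf I\ge\mathbf J-o(1)\qquad(k\to\infty). \tag{11}$$

By time sharing, (11) also holds for convex combinations of such limits $\mathbf J$.

Let $(R_1,R_2)$ be a subsequential limit of points of $\mathcal G_N$. By Carathéodory's theorem, each associated triple is a convex combination of four triples with independent inputs and constant $(W,S_0)$. Pass to a subsequence on which the weights and the four triples converge. Then $(R_1,R_2)\in\Pi(\mathbf J)$ for a $\mathbf J$ satisfying (11). By (3), the pair is a limit of points of $\mathcal G_k$ along the whole sequence.

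Finally, let $\overline C_N$ be the largest sum rate in $\overline{\mathcal R}_N$. It is at least $C_N$. It is at most $(\log\sigma)/N$ plus the largest $I_3$ among the laws allowed in Lemma 4. Thus (11) gives $\limsup_N\overline C_N\le\liminf_kC_k$, and the two sequences have the same limit. ∎

## VII. Conclusions and Future Directions

The dependence of the initial state on the codewords in the outer bound of [3] cannot be dropped at finite block length. For $q$-ary alphabets, the worst-case cost of dropping it descends through the values $(\log q)/m$, with one step for each power of $\log\sigma$. The cause is a finite resource: each step requires the senders to transmit their data once more in advance.

The extremal channels here depend on $n$. We have not determined how slowly $(C-C_n)^+$ can decay for one fixed channel. Two further questions are the shape of the transition when $n$ is proportional to $(\log\sigma)^m$, and the corresponding law for three or more senders.

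## References

[1] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.

[2] R. Ahlswede, "Multi-way communication channels," in *Proc. 2nd Int. Symp. Information Theory* (1971), Budapest, 1973, pp. 23–52.

[3] H. H. Permuter, T. Weissman and J. Chen, "New bounds for the capacity region of the finite-state multiple access channel," in *Proc. IEEE ISIT*, 2008, pp. 394–398. arXiv:0802.1380.

[4] H. H. Permuter, T. Weissman and J. Chen, "Capacity region of the finite-state multiple-access channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 55, no. 6, 2009.

[5] J. Chen, H. Permuter and T. Weissman, "Tighter bounds on the capacity of finite-state channels via Markov set-chains," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[6] P. Noorzad, M. Effros, M. Langberg and T. Ho, "On the power of cooperation: Can a little help a lot?" in *Proc. IEEE ISIT*, 2014. arXiv:1401.6498.

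[7] O. Kosut, M. Effros and M. Langberg, "Every bit counts: Second-order analysis of cooperation in the multiple-access channel," 2021. arXiv:2102.01247.

[8] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 6, 1981.

[9] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[10] T. Tao, "The logarithmically averaged Chowla and Elliott conjectures for two-point correlations," *Forum Math. Pi*, vol. 4, 2016.

[11] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, no. 2, 1988.
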